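# The Tightness of Filtering Variational Objectives Beyond Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering variational objectives (FIVOs) bound the log-likelihood of a sequential model by the expected log of a particle filter's estimate. Their tightness is usually explained by the variance of that estimate. Yet the variance can grow exponentially with the sequence length, and it is infinite for ordinary Gaussian proposals. We show that, under regularity conditions that allow infinite variance, the FIVO gap equals an explicit sum of skew Kullback–Leibler divergences up to a second-order remainder. The bound is non-asymptotic, and for models that forget their past it holds at every sequence length with the same constant. It yields the exact leading term of the gap for both light-tailed and heavy-tailed weights. For models with bounded predictive likelihood ratios, we also determine to first order the smallest gap that any proposal can achieve.

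## 1 Introduction

Latent variable models are often trained by maximizing a lower bound on the marginal log-likelihood. Any positive unbiased estimator $\hat p_N(x)$ of $p(x)$ supplies such a bound, the Monte Carlo objective $\mathbb E[\log\hat p_N(x)]$. Importance sampling gives the IWAE bound [2], and a particle filter with $N$ particles gives FIVO [1, 3, 4].

Maddison et al. [1, Proposition 1] proved that if $\mathbb E[\hat p_N(x)^{-1}]$ stays bounded, then
$$\log p(x)-\mathbb E[\log\hat p_N(x)]=\tfrac12\operatorname{var}\big(\hat p_N(x)/p(x)\big)+O\big(\sqrt{g(N)}\big),\tag{1}$$
where $g(N)$ is the sixth central moment of $\hat p_N(x)$. This was their argument for FIVO, but it has three limitations when applied to a particle filter.

First, the moments may not exist. In a recurrent model with Bernoulli outputs, $g(N)$ is infinite once a first-step proposal variance falls below $5/6$ of the prior variance. Below $1/2$, the variance of the estimator is infinite too. Second, (1) does not describe long sequences. Even for $T$ independent steps the relative variance is exponential in $T$, while the gap is linear. Third, when the variance has order $1/N$, the remainder bound is no better than $N^{-3/2}$.

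We address all three by changing the leading term. Let $\eta_t$ be the exact filter at time $t-1$, extended by one step of the proposal, and let $\bar\mu_t=p(z_{1:t}\mid x_{1:T})$. Our main result identifies the FIVO gap with
$$\mathcal D_N=\sum_{t=1}^T N\,\mathrm{KL}\Big(\eta_t\,\Big\|\,\big(1-\tfrac1N\big)\eta_t+\tfrac1N\bar\mu_t\Big).\tag{2}$$
If the weights have a conditional moment of order $r\in(1,2]$, the error is $O(TN^{-2(r-1)+\epsilon})$, with no restriction linking $N$ to $T$. Here $\epsilon>0$ is arbitrary, and it can be zero when the predictive likelihood ratios are bounded. Two moments therefore suffice for a remainder $O(T/N^2)$. Unlike (1), the result is specific to particle filters. Its hypotheses concern the model and proposal, and we verify them for two classes of neural models.

Section 2 fixes notation and Section 3 treats a single step. Section 4 contains the main result and a quantitative sharpness result. We then discuss related work and give examples.

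## 2 Background

Fix observations $x=x_{1:T}$, a model $p(x,z_{1:T})=\prod_t p_t(x_t,z_t\mid x_{1:t-1},z_{1:t-1})$, and proposals $q_t(z_t\mid z_{1:t-1})$, which may depend on all of $x$. Throughout, the incremental weights $\alpha_t=p_t/q_t$ and all conditional likelihoods are positive and finite. We write $\nu[k]$ for an integral. Likewise $q_t[k]$ is the function of $z_{1:t-1}$ obtained by integrating out $z_t$.

The particle filter maintains a weighted empirical measure $\hat\mu_t=\sum_iw_t^i\delta_{z_{1:t}^i}$. At step $t$ it draws $N$ paths independently from $\hat\mu_{t-1}q_t$ and sets $w_t^i\propto\alpha_t(z_{1:t}^i)$. Then
$$\hat p_N(x)=\prod_{t=1}^T\frac1N\sum_{i=1}^N\alpha_t(z^i_{1:t}),\qquad\mathcal L_N^{\rm FIVO}=\mathbb E[\log\hat p_N(x)],\qquad\mathcal G_N=\log p(x)-\mathcal L_N^{\rm FIVO}.$$
This is multinomial resampling at every step, which we assume unless stated otherwise. Any fixed schedule takes this form once the steps between resampling times are merged. The experiments of [1] instead resample only when the effective sample size (ESS), $1/\sum_i(w_t^i)^2$, is below $N/2$.

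Let $\mu_t=p(z_{1:t}\mid x_{1:t})$, so that $\eta_t=\mu_{t-1}q_t$. For $0\le s\le t\le T$, define the look-ahead ratio and the posterior kernel
$$h_{s,t}(z_{1:s})=\frac{p(x_{s+1:t}\mid z_{1:s},x_{1:s})}{p(x_{s+1:t}\mid x_{1:s})},\qquad P_{s,t}k=\mathbb E_p[k(z_{1:t})\mid z_{1:s},x_{1:t}].$$
In particular $h_{0,t}=h_{t,t}=1$. Put
$$h_t=h_{t,T},\qquad a_t=\frac{\alpha_t}{p(x_t\mid x_{1:t-1})},\qquad W_t=a_th_t=\frac{d\bar\mu_t}{d\eta_t}.$$
Bayes' rule gives
$$q_s[a_sh_{s,t}P_{s,t}k]=h_{s-1,t}P_{s-1,t}k,\qquad q_t[W_t]=h_{t-1},\qquad\mu_s[h_{s,t}]=1.\tag{3}$$

## 3 Monte Carlo Objectives for a Single Step

Let $\psi(u)=u-\log(1+u)$ and $\omega(u)=\min(u^2,|u|)$, and set
$$\ell_N(w)=N\psi\Big(\frac{w-1}N\Big),\qquad e_N(w)=N\omega\Big(\frac wN\Big)=\min\Big(\frac{w^2}N,\,w\Big).$$

**Definition 1.** Skew Divergence. For a positive random variable $Y$ with mean one, let
$$D_N(Y)=\mathbb E[\ell_N(Y)]=-N\,\mathbb E\log\big(1+(Y-1)/N\big).$$

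This is $N$ times the skew divergence of Lee [5], and $\mathcal D_N=\sum_tD_N(W_t)$ with $W_t$ drawn under $\eta_t$. The function $\ell_N$ is roughly quadratic below $N$ and linear above it, so $D_N$ is always finite for $N\ge2$.

Write $\Gamma_N(Y)=-\mathbb E\log(\frac1N\sum_iY_i)$ for i.i.d. copies $Y_i$ of $Y$. We will apply the following estimate conditionally at each step of the filter.

**Lemma 1.** There is an absolute constant $C$ such that, for $N\ge3$,
$$\tfrac1{24}D_N(Y)^2\le\Gamma_N(Y)-D_N(Y)\le C\,(1+\Gamma_1(Y))\,D_N(Y)^2.$$

*Proof.* All proofs are in the Appendix.

In a particle filter, the law of the weights at step $t$ is random. It depends on the errors of all earlier steps, each of which may involve weights of infinite variance. The main task is to show that these errors affect the gap only at second order.

## 4 Tightness of Filtering Variational Objectives

**Definition 2.** Regular Pairs. The pair $(p,q)$ is *regular* if there are envelope functions $V_t(z_{1:t})\ge1$ with the following properties.

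* **(R1) Look-ahead.** $V_s^{-1}\le h_{s,t}\le V_s$ and $q_t[\log^-W_t]\le V_{t-1}$, where $\log^-w=\max(0,-\log w)$.
* **(R2) Forgetting.** There are positive $\rho_0,\dots,\rho_{T-1}$ with sum at most $\tau$ such that
$$|P_{s,t}k-\mu_t[k]|\le\rho_{t-s}V_s\qquad(1\le s\le t<T)\tag{4}$$
for every $k$ of the form $q_{t+1}[\varphi(W_{t+1})]$ with $|k|\le V_t$.
* **(R3) Growth.** Either $V_t\le b$ for all $t$ (a *bounded envelope*), or $V_0\le b$ and there is $\lambda\in(0,1)$ such that $q_t[(1+a_t)V_t^r]\le c_rV_{t-1}^{\lambda r}$ for all $r\ge r_0$.

With a constant envelope, (R2) always holds with $\tau=2T$. In that case forgetting is needed only to make the constants independent of $T$.

We measure the tails of the weights by
$$\delta_N=\frac1N+\sup_{t,\,z_{1:t-1}}\frac{q_t[e_N(W_t)]}{V_{t-1}}.$$
This tends to zero if the conditional laws of the $W_t$ are uniformly integrable. Since $e_N(w)\le w^rN^{1-r}$ for $r\in(1,2]$, the condition
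$$q_t[W_t^r]\le c\,V_{t-1}\quad\text{for all }t\tag{5}$$
gives $\delta_N\le(1+c)N^{1-r}$.

**Proposition 1.** Tightness of FIVO. *Let $(p,q)$ be regular. Take any $\epsilon>0$, or $\epsilon=0$ if the envelope is bounded. There is a constant $C$, depending only on $\epsilon$, $\tau$ and the constants in (R3), such that the following hold for all $N\ge3$, with $\kappa_N=CN^\epsilon\delta_N$.*

*(a) (Absolute Error) $\;|\mathcal G_N-\mathcal D_N|\le CN^\epsilon\,T\,\delta_N^2$.*

*(b) (Relative Error) If $\kappa_N\le1$, then $|\mathcal G_N-\mathcal D_N|\le\kappa_N(\mathcal D_N+T/N)$.*

*(c) (Adaptive Resampling) The gap is at most $T\kappa_N$, whether the filter resamples at every step or by the ESS rule.*

Let $\sigma^2=\sum_t\operatorname{var}_{\eta_t}(W_t)\in[0,\infty]$. When finite, this is the usual asymptotic variance of the particle filter [6].

**Corollary 1.** Rates. *Let $(p,q)$ be regular and satisfy (5) for some $r\in(1,2]$.*

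*(a) (First Order) For fixed $T$ with $\sigma^2>0$, we have $\mathcal G_N/\mathcal D_N\to1$ and $N\mathcal G_N\to\sigma^2/2$. Hence the gap is $O(1/N)$ if and only if $\sigma^2<\infty$.*

*(b) (Heavy Tails) Fix $T$. If $w^\beta\eta_t(W_t>w)\to d_t$ as $w\to\infty$, where $\beta\in(1,2)$ and $0<\sum_td_t<\infty$, then*
$$\mathcal G_N\sim\frac{\pi\sum_td_t}{\sin(\pi(\beta-1))}\,N^{1-\beta}.$$

*(c) (Light Tails) If $r=2$, then $\mathcal G_N=\mathcal D_N+O(TN^{\epsilon-2})$. If also $\eta_t[W_t^3]\le c$ for all $t$, then*
$$\mathcal G_N=\frac{\sigma^2}{2N}+O(TN^{\epsilon-2}).$$
*The implied constants depend only on $c$ and the constant of Proposition 1.*

### 4.1 The Remainder and the Hypotheses

The order $T\delta_N^2$ in Proposition 1(a) is optimal. Suppose the steps are independent and identical, with a nonconstant weight $W$ and a finite evidence lower bound (ELBO). This pair is regular with a bounded envelope, and $\mathcal G_N=T\,\Gamma_N(W)$. Lemma 1 gives $\mathcal G_N-\mathcal D_N\ge TD_N(W)^2/24$, while $\delta_N=O(D_N(W))$ by (9) below.

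Some condition on the model is also necessary. By Lemma 1, a finite ELBO suffices for IWAE to be consistent. Resampling can destroy this property, because one particle with a poor future can replace the whole population.

**Proposition 2.** Divergence of FIVO. *There is a model and proposal with $T=2$, a finite ELBO, and incremental weights with seven finite moments under $q$, for which the IWAE gap is $O(1/N)$ but $\mathcal L_N^{\rm FIVO}\le-\sqrt N/20$ for every $N\ge3$.*

### 4.2 Sharpness

FIVO can attain $\log p(x)$ when later observations carry no information about earlier states [1, Proposition 2]. Le et al. [4] showed that exactness requires the intermediate targets to be marginals of the posterior. We quantify the loss when they are not. Let $q^{\rm sm}_t=p(z_t\mid z_{1:t-1},x_{1:T})$ be the smoothing proposal.

**Proposition 3.** The Best Achievable Gap. *Suppose that $(p,q^{\rm sm})$ is regular with a bounded envelope. Then, for $N\ge3$,*
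$$\inf_q\mathcal G_N=\frac1{2N}\sum_{t=1}^{T-1}\chi^2\big(p(z_{1:t}\mid x_{1:T})\,\big\|\,p(z_{1:t}\mid x_{1:t})\big)+O\Big(\frac T{N^2}\Big),$$
*and the gap of $q^{\rm sm}$ has the same expansion. The implied constant depends only on $b$ and $\tau$.*

The infimum includes proposals that depend on $N$ or are not regular. The proposal $q^{\rm sm}$, which conditions on future observations, is therefore optimal to first order. The remaining loss comes from the filtering targets, and no proposal removes it.

## 5 Related Work

For importance sampling, Domke and Sheldon [7] obtained the variance approximation from slightly more than two moments and an inverse moment. Nowozin [8] gave higher-order expansions. Daudel et al. [9] treated Rényi versions of the bound, and Daudel and Roueff [10] analyzed ratios of sample means under second moments. Mattei and Frellsen [11] gave evidence that trained models often have weights of infinite variance. For a single heavy-tailed average, Zuckerman and Woolf [12] related the bias of its logarithm to stable laws.

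For particle filters, the closest result is the lognormal limit theorem of Bérard, Del Moral and Doucet [13]. It takes $N$ proportional to $T$ and assumes exponential forgetting and weights bounded above and below. Its limiting mean is minus half its variance, in agreement with Corollary 1(c). Variance bounds that are linear in $T$ when $N$ is at least of order $T$ appear in [14, 15]. Recent work gives time-uniform estimates for particle approximations on non-compact spaces [16, 17], for bounded potentials. We know of no earlier result giving the leading term of the FIVO gap when the variance is infinite.

We use two standard devices from Del Moral [6]: the martingale built from look-ahead functions, and the telescoping of the filtering error. Look-ahead functions also underlie twisted objectives such as SIXO [18], which alter the targets and can thereby avoid the loss in Proposition 3.

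## 6 Examples

We check the hypotheses for two model classes with Gaussian latent states in $\mathbb R^d$. Below, $g_t$ is the emission density at the observed $x_t$, and $c\ge1$ is a constant.

### 6.1 Variational Recurrent Neural Networks

Suppose that the prior and proposal conditionals are Gaussian, with means of norm at most $c$ and covariance eigenvalues in $[1/c,c]$. Suppose also that $e^{-c(1+|z_t|^2)}\le g_t\le c$. These conditions hold when the Gaussian parameters are continuous functions of a bounded recurrent output, such as an LSTM's, and the emissions are Bernoulli with Lipschitz logits. The polyphonic music models of [1] have this form.

**Proposition 4.** *For each $T$, such a pair is regular with a bounded envelope and satisfies (5) for some $r>1$.*

Corollary 1 thus applies at every value of the network parameters. In contrast, take Bernoulli emissions and diagonal covariances, and let one first-step proposal variance be less than $1-1/r$ times the prior variance. Comparing Gaussian tails gives $\eta_1[W_1^r]=\infty$. Given the first step, the mean of $\hat p_N(x)/p(x)$ is at least $W_1(z_1^1)/N$, so its $r$th moment is infinite for every $N$. Taking $r=6$ shows that (1) is then vacuous.

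### 6.2 Deep Markov Models

Let $z_0=0$ and $z_t=\Phi_t(z_{t-1})+\xi_t$ with $\xi_t\sim\mathcal N(0,I)$. Assume that $\Phi_t$ is $\gamma$-Lipschitz with $\gamma<1$, that $|\Phi_t(0)|\le c$, and that $\log g_t$ is a $c$-Lipschitz function of $z_t$. Let $q_t(\cdot\mid z_{t-1})$ be Gaussian, with mean within $c$ of $\Phi_t(z_{t-1})$ and covariance eigenvalues in $[\varsigma,c]$ for some $\varsigma>0$.

**Proposition 5.** *Such a pair is regular. Condition (5) holds for every $r\in(1,2]$ with $\varsigma>1-1/r$, and $\eta_t[W_t^3]$ is bounded if $\varsigma>2/3$. None of the constants depends on $T$ or $x$.*

## 7 Conclusions

We showed that, for regular models, the FIVO gap is a sum of skew divergences between proposed and smoothed paths, up to a second-order remainder. Half the asymptotic variance is the light-tailed limit of this formula. Three questions remain open: the exact leading term under adaptive resampling, constants independent of $T$ for recurrent networks, and look-ahead ratios with Gaussian tails, as in linear Gaussian models.

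## Appendix

### Elementary inequalities.

Throughout, $N\ge3$. For $c>0$,
$$\omega(cu)\le\max(c,c^2)\,\omega(u),\qquad\omega(u+u')\le4\omega(u)+4\omega(u'),\qquad\omega(u+u')\le4u^2+2|u'|.\tag{6}$$
The last two follow by comparing $|u|$ with $|u'|$. For independent integrable $X_i$,
$$\mathbb E\,\omega\Big(\sum_i(X_i-\mathbb EX_i)\Big)\le4\sum_i\mathbb E\,\omega(X_i).\tag{7}$$
To see this, split each $X_i$ at $|X_i|=1$. The centered sum of the small parts has second moment at most $\sum_i\mathbb E[X_i^2;|X_i|\le1]$. That of the large parts has absolute mean at most $2\sum_i\mathbb E[|X_i|;|X_i|>1]$. Now apply the last inequality in (6).

From $\psi'(u)=u/(1+u)$ we get, for $u\ge-1/2$,
$$\omega(u)/4\le\psi(u)\le\omega(u),\qquad|\psi(u)-u^2/2|\le|u|^3.\tag{8}$$
Also $\ell_N'(w)=(w-1)/(N-1+w)$ and $\ell_N''(w)=N/(N-1+w)^2$. Hence, for $w\ge0$,
$$\max\{\ell_N(w),|w\ell_N'(w)|\}\le e_N(w)+\tfrac1N,\qquad w^2\ell_N''(w)\le4e_N(w),\qquad e_N(w)\le16\ell_N(w)+\tfrac4N.\tag{9}$$

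### Proof of Lemma 1.

Write $D=D_N(Y)$. If $D=0$ then $Y=1$, so assume $D>0$. Let $\phi(u)=\mathbb Ee^{-uY}$ and $\theta(u)=\phi(u)-e^{-u}\ge0$. Frullani's formula $-\log y=\int_0^\infty(e^{-uy}-e^{-u})\,du/u$ gives
$$\Gamma_n=\int_0^\infty(\phi^n-e^{-nu})\frac{du}u,\qquad D=\int_0^\infty Ne^{-(N-1)u}\theta\,\frac{du}u.$$
Fubini's theorem applies because the negative parts of the integrands have finite integrals. Thus $\Gamma_N-D=\int_0^\infty H\,du/u$, where $H=\phi^N-e^{-Nu}-Ne^{-(N-1)u}\theta\le\phi^N$. By Taylor's theorem,
$$\tbinom N2e^{-(N-2)u}\theta^2\le H\le\tbinom N2\phi^{N-2}\theta^2.\tag{10}$$

We have $\theta(u)=\mathbb E\,k_u(Y)$ for $k_u(y)=e^{-uy}-e^{-u}+ue^{-u}(y-1)$. This function and its derivative vanish at $1$. Moreover $|k_u'|\le u$ and $0\le k_u''\le u^2$, so $k_u(y)\le\omega(u(y-1))$. We also have $k_u(y)\le4\omega(y-1)$, because $k_u\le1$ on $[0,\frac12]$, $k_u''\le8$ on $[\frac12,\infty)$, and $k_u(y)\le y-1$ on $[1,\infty)$. By (6) and (8),
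$$N\theta(v/N)\le4\max(v,v^2)D,\qquad\theta\le16ND.\tag{11}$$

*Lower bound.* By (11), the range $u\le1/(8N)$ contributes at most $D/2$ to the integral for $D$. Cauchy–Schwarz on the remaining range gives
$$\frac{D^2}4\le\int_0^\infty N^2e^{-(N-2)u}\theta^2\frac{du}u\cdot\int_{1/8}^\infty e^{-v}\frac{dv}v.$$
The last integral is less than $2$, and $\binom N2\ge N^2/3$. So (10) gives $\Gamma_N-D\ge D^2/24$.

*Upper bound.* Concavity of the logarithm gives $\Gamma_n\le\Gamma_1$ for all $n$, which settles the case $D>1/32$. Otherwise put $v_0=\min(N,1/(32D))\ge1$ and $u_0=v_0/N\le1$. For $u\le u_0$, (11) gives $\theta(u)\le u/8$. Since $e^{-u}\le1-5u/8$ there, $\phi(u)\le e^{-u/2}$. Therefore
$$\int_0^{u_0}H\frac{du}u\le8D^2\int_0^\infty\max(v,v^3)e^{-v/6}\,dv.$$
For all $u$, (10), (11) and $H\le\phi^N$ give
$$H\le\min(1,128N^4D^2)\,\phi^{N-2}\le1024\,v_0^4D^2\phi^{N-2}.$$
With $n=\lfloor N/3\rfloor\ge N/5$, monotonicity of $\phi$ gives
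$$\int_{u_0}^\infty\phi^{N-2}\frac{du}u\le\phi(u_0)^{N-2-n}\Big(\Gamma_n+\int_{1/5}^\infty e^{-v}\frac{dv}v\Big)\le e^{1-v_0/3}(\Gamma_1+2).$$
The function $v_0^4e^{-v_0/3}$ is bounded, which finishes the proof. ∎

### Two further one-step estimates.

**Lemma 2.** Let $(Y_i,U_i)$, $i\le N$, be i.i.d. with $Y>0$, $\mathbb EY=1$ and $|U|\le1$. Let $I=\sum_iY_iU_i/\sum_iY_i-\mathbb E[YU]$. Then $|\mathbb EI|+\mathbb EI^2\le C\,\mathbb E\,e_N(Y)$ for an absolute constant $C$.

*Proof.* Put $A=\frac1N\sum_iY_i(U_i-\mathbb E[YU])$ and $A'=\frac1N\sum_iY_i-1$. Then $I=A-IA'$ and $\mathbb EA=0$. As $|I|\le2$, it follows that $|I|\le2\min(1,|A|+|A'|)$. So $|IA'|$ and $I^2$ are both at most $4\omega(|A|+|A'|)$. Apply (6) and (7). ∎

**Lemma 3.** Let $Y_i>0$ be independent with mean one and $\mathbb E\log^-Y_i\le L$. Let $(c_i)$ be a probability vector, $Z=\sum_ic_iY_i$, and $E=\sum_i\mathbb E\,\omega(c_iY_i)$. Then $-\mathbb E\log Z\le(8+64L)E$.

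*Proof.* We have $-\mathbb E\log Z=\mathbb E\psi(Z-1)$. On $\{Z\ge1/4\}$, $\psi(Z-1)\le2\omega(Z-1)$, and this contributes at most $8E$ by (7).

On $\{Z<1/4\}$, $\psi(Z-1)\le\sum_ic_i\log^-Y_i$. This event is contained in $\{Z-c_iY_i<1/4\}$, which is independent of $Y_i$. It remains to show that the latter has probability at most $64E$. If $c_i\le1/2$, use (7) and Markov's inequality. If $c_i>1/2$, then $\omega(u)\ge u-1/4$ gives $E\ge1/4$, and the bound is trivial. ∎

### Proof of Proposition 1.

Let $\mathcal F_t$ be the history of the filter through the weighting at step $t$, before resampling. Put
$$m_t=\hat\mu_t[h_t],\qquad M_t=\max_iV_t(z_{1:t}^i),\qquad v_t=\frac1N+\mathbb E\,\hat\mu_{t-1}q_t[e_N(W_t)].$$
Let $u_t=\sum_{s=1}^t\rho_{t-s}v_s$, with $u_0=0$, and $S=\sum_{t=1}^Tv_t$. Then $\sum_tu_t\le\tau S$. Write $\delta=\delta_N$. By (3) and (R1), $\delta\le2$.

We truncate the envelope at a level $B$. Take $B=b$ if the envelope is bounded, and $B=N^{\epsilon'}$ otherwise. The letter $K$ denotes a quantity $CB^j$, which may change from line to line, where $j$ is an absolute constant. Choosing $\epsilon'$ as a small enough multiple of $\epsilon$ makes every $K$ at most $CN^\epsilon$.

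**Step 1: decomposing the gap.** Superscript $i$ denotes evaluation at particle $i$. We have $m_t=\sum_iW_t^i/\sum_ia_t^i$ and $m_0=m_T=1$, so
$$\frac{\hat p_N(x)}{p(x)}=\prod_{t=1}^T\frac1N\sum_{i=1}^N\frac{W_t^i}{m_{t-1}}.\tag{12}$$
Given $\mathcal F_{t-1}$, the variables $W_t^i/m_{t-1}$ are i.i.d., with mean one by (3). Let $G_t$ and $F_t$ be the values of $\Gamma_N$ and $D_N$ for their conditional law. The logarithm of each factor in (12) has an integrable positive part, so $\mathcal G_N=\sum_t\mathbb EG_t$.

**Step 2: controlling the envelope.** Define
$$R_s=\mathbf 1_{M_{s-1}>B}+M_s\mathbf 1_{M_s>B}+M_{s-1}\,\hat\mu_{s-1}q_s\big[a_sV_s^2\mathbf 1_{V_s>B}\big].$$
We claim that
$$\mathbb E[M_t^4;\,M_t>B]\le CN^{-2},\qquad\mathbb ER_s^2\le CN^{-2}.\tag{13}$$
Both quantities vanish for a bounded envelope. Otherwise, each new particle extends an old one, so for $r\ge r_0$ (R3) gives
$$\mathbb EM_t^r\le Nc_r\,\mathbb EM_{t-1}^{\lambda r}\le Nc_r(\mathbb EM_{t-1}^r)^\lambda.$$
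By induction, $\mathbb EM_t^r\le\max\{b^r,(Nc_r)^{1/(1-\lambda)}\}$ for all $t$. The power of $N$ here does not depend on $r$. For $r\ge\max(4,r_0)$ we have $M_t^4\mathbf 1_{M_t>B}\le B^{4-r}M_t^r$, and the last term of $R_s$ is at most $c_rB^{2-r}M_{s-1}^{r+1}$. Taking $r$ large proves (13). In particular, $\mathbb EM_t^4\le K$.

**Step 3: bias and mean squared error of the filter.** We claim that if $k$ satisfies (4) for $1\le s\le t$, then
$$\big|\mathbb E\hat\mu_t[k]-\mu_t[k]\big|+\mathbb E\big(\hat\mu_t[k]-\mu_t[k]\big)^2\le Ku_t.\tag{14}$$
Write $\hat\mu_t[k]-\mu_t[k]=\sum_{s=1}^t\Delta_s$, where
$$\Delta_s=\frac{\hat\mu_s[h_{s,t}P_{s,t}k]}{\hat\mu_s[h_{s,t}]}-\frac{\hat\mu_{s-1}[h_{s-1,t}P_{s-1,t}k]}{\hat\mu_{s-1}[h_{s-1,t}]}.$$
By (3), given $\mathcal F_{s-1}$, $\Delta_s$ has the form of $I$ in Lemma 2, with
$$Y=\frac{a_sh_{s,t}}{\hat\mu_{s-1}[h_{s-1,t}]}\le M_{s-1}a_sV_s,\qquad U=P_{s,t}k-\mu_t[k],\qquad|U|\le\rho_{t-s}V_s.$$

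If $M_{s-1}\le B$ and $V_s\le B$, then $a_s\le BW_s$, so $Y\le B^3W_s$. In all other cases use $e_N(Y)\le Y$. With (6) and (13), this gives
$$\mathbb E\,e_N(Y)\le B^6v_s+\mathbb ER_s\le Kv_s.$$
The error $\Delta_s$ is linear in $U$. The part $U\mathbf 1_{V_s>B}$ contributes at most $\rho_{t-s}R_s$ in absolute value. Lemma 2 applies to the other part after division by $\rho_{t-s}B$. Hence
$$|\mathbb E\Delta_s|\le K\rho_{t-s}v_s,\qquad\mathbb E\Delta_s^2\le K\rho_{t-s}^2v_s.$$
Summing, and using $(\sum_s\Delta_s)^2\le\tau\sum_s\Delta_s^2/\rho_{t-s}$, proves (14).

**Step 4: the gap at one step.** Fix $t$ and write $\nu=\hat\mu_{t-1}$, $\mu=\mu_{t-1}$, $m=m_{t-1}$ and $M=M_{t-1}$. By (R1), $M^{-1}\le m\le M$. The conditional value of $\Gamma_1$ is at most $M+\log M$, so $G_t\le2M$.

On $\{M\le B\}$, (6) and (9) give
$$F_t\le B^2\nu q_t[e_N(W_t)]+1/N\le B^3\delta.$$
Lemma 1 gives $0\le G_t-F_t\le KF_t^2$ on this event. Using one of the two bounds above for each factor of $F_t$ yields
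$$\mathbb E[|G_t-F_t|;\,M\le B]\le K\delta v_t.\tag{15}$$

Next let $f=q_t[\ell_N(W_t)]$ and $\tilde f=q_t[W_t\ell_N'(W_t)]$. By (9), both are bounded in absolute value by $\delta V_{t-1}$. Put $J(y)=\nu q_t[\ell_N(W_t/y)]$, so that $F_t=J(m)$, $J(1)=\nu[f]$ and $J'(1)=-\nu[\tilde f]$. With $w=W_t/y$,
$$J''(y)=y^{-2}\,\nu q_t\big[2w\ell_N'(w)+w^2\ell_N''(w)\big].$$
The bounds (9) justify the differentiation. On $\{M\le B\}$ they also give $|J''|\le K\delta$ on $[1/B,B]$. On that event, therefore,
$$\big|F_t-\nu[f]+(m-1)\nu[\tilde f]\big|\le K\delta(m-1)^2.$$
On $\{M>B\}$, each of $G_t$, $\nu[f]$ and $|(m-1)\nu[\tilde f]|$ is at most $2M^2$. By (13), this event contributes at most $CN^{-2}\le C\delta v_t$. Together with (15),
$$\Big|\mathbb EG_t-\mathbb E\nu[f]+\mathbb E\big[(m-1)\nu[\tilde f]\big]\Big|\le K\delta\big(v_t+\mathbb E(m-1)^2\big).\tag{16}$$

By (R2), (14) applies at time $t-1$ to $f/\delta$, to $\tilde f/\delta$, and to $h_{t-1}=q_t[W_t]$. Since $\mu[f]=D_N(W_t)$ and $\mu[h_{t-1}]=1$,
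$$|\mathbb E\nu[f]-D_N(W_t)|\le K\delta u_{t-1},\qquad|\mathbb Em-1|+\mathbb E(m-1)^2\le Ku_{t-1}.\tag{17}$$

The cross term in (16) vanishes for $t=1$. For $t>1$, (4) at lag zero gives $|\mu[\tilde f]|\le(1+\tau)\delta V_{t-1}$ at every point. Hence $|\mu[\tilde f]|\le(1+\tau)\delta\,\mathbb EM\le K\delta$. By Cauchy–Schwarz and (14),
$$\Big|\mathbb E\big[(m-1)\nu[\tilde f]\big]\Big|\le|\mu[\tilde f]|\,|\mathbb Em-1|+\|m-1\|_2\,\big\|\nu[\tilde f]-\mu[\tilde f]\big\|_2\le K\delta u_{t-1}.$$
We conclude that $|\mathbb EG_t-D_N(W_t)|\le K\delta(v_t+u_{t-1})$.

**Step 5: parts (a) and (b).** Summing over $t$ gives
$$|\mathcal G_N-\mathcal D_N|\le K\delta S.$$
Since $v_t\le\delta\,\mathbb EM_{t-1}\le K\delta$, part (a) follows.

For (b), we bound $S$ in terms of itself. By (9) and (17),
$$v_t\le16\,\mathbb E\nu[f]+5/N\le16D_N(W_t)+5/N+K\delta u_{t-1}.$$
Thus $S\le16\mathcal D_N+5T/N+K\delta S$. If the constant in $\kappa_N$ is large enough, $\kappa_N\le1$ forces $K\delta\le1/2$. As $S$ is finite, $S\le32(\mathcal D_N+T/N)$, which proves (b).

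**Step 6: part (c).** If the filter does not resample after step $t-1$, it extends each particle once and carries its weight forward. Identity (12) then holds with $w_{t-1}^i$ in place of $1/N$. The resampling decision is $\mathcal F_{t-1}$-measurable, and the bounds on $M_t$ in Step 2 are unchanged.

Apply Lemma 3 conditionally on $\mathcal F_{t-1}$. After resampling, take $c_i=1/N$ and $Y_i=W_t^i/m$, for which $E\le M^3\delta$. Otherwise take $c_i=w_{t-1}^ih_{t-1}^i/m$ and $Y_i=W_t^i/h_{t-1}^i$. In this case $\sum_i(w^i_{t-1})^2\le2/N$, so (6) gives
$$E\le M^2\sum_i\big(Nw^i_{t-1}+(Nw^i_{t-1})^2\big)\frac{M\delta}N\le3M^3\delta.$$
In both cases we may take $L=2M$. Each step therefore contributes at most $C\delta\,\mathbb EM^4\le K\delta$ to the gap. ∎

### Proof of Corollary 1.

By (8), $0\le N\ell_N(w)\le(w-1)^2$ and $N\ell_N(w)\to(w-1)^2/2$. Dominated convergence, or Fatou's lemma if $\sigma^2=\infty$, gives $N\mathcal D_N\to\sigma^2/2$. In particular $T/N=O(\mathcal D_N)$ when $\sigma^2>0$. Proposition 1(b) with $\epsilon<r-1$ proves (a).

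For (b), the event $\{W_t\le1\}$ contributes $O(1/N)$ to $D_N(W_t)$. The rest is
$$N\int_0^\infty\frac u{1+u}\,\eta_t(W_t>1+Nu)\,du=N^{1-\beta}\Big(d_t\int_0^\infty\frac{u^{1-\beta}}{1+u}\,du+o(1)\Big),$$
by dominated convergence. The last integral equals $\pi/\sin(\pi(\beta-1))$. Now apply (a).

Part (c) follows from Proposition 1(a) and the bound $|\ell_N(w)-(w-1)^2/(2N)|\le|w-1|^3/N^2$ from (8). ∎

### Proof of Proposition 2.

Let $z_1$ have density $\frac78z^{-1/8}$ on $(0,1)$, and let $q_1$ be uniform. Let $x_1$ and $z_2$ be constants. Observe $x_2=1$, where $p(x_2=1\mid z_1)=\exp(-z_1^{-31/32})$. Then $\alpha_1=\frac78z_1^{-1/8}$ has seven moments and $\alpha_2\le1$. The product $\alpha_1\alpha_2$ is bounded and has an integrable logarithm, so the IWAE gap is $O(1/N)$ by Lemma 1.

Let $A_i$ be the event that $z_1^i\le N^{-16}$ and $\sum_{j\ne i}(z_1^j)^{-1/8}\le2N$. These events are disjoint for $N\ge3$. By independence and Markov's inequality, each has probability at least $\frac37N^{-16}$.

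On $A_i$ we have $w_1^i\ge(1+2/N)^{-1}$. So with conditional probability at least $e^{-2}$, every resampled particle is a copy of particle $i$. The second factor of $\hat p_N(x)$ is then at most $\exp(-N^{31/2})$. That factor never exceeds one, and the first factor has mean one. Hence
$$\mathcal L_N^{\rm FIVO}\le-N\cdot\tfrac37N^{-16}\cdot e^{-2}\cdot N^{31/2}\le-\sqrt N/20.\qquad∎$$

### Proof of Proposition 3.

Let $\Xi=\sum_{t<T}(\mu_t[h_t^2]-1)$, which is the sum of divergences in the statement. For $q^{\rm sm}$ we have $W_t=h_{t-1}\le b$, so Corollary 1(c) gives a gap of $\Xi/(2N)+O(T/N^2)$.

Now let $q$ be arbitrary. For the lower bound we may assume $\mathcal G_N\le\Xi/(2N)\le b^2T/N$. Step 1 above holds for any proposal. With a bounded envelope, Step 3 uses only the bounds on $h_{s,t}$ and inequality (4) for the given $k$, and neither involves $q$. So (14) holds for $k=h_t$ and $k=h_t^2/b^2$, with $v_s$ computed under $q$.

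By (6), (9) and Lemma 1,
$$v_t\le C(\mathbb EF_t+1/N)\le C(\mathbb EG_t+1/N).$$
Therefore $S\le C(\mathcal G_N+T/N)\le CT/N$.

In the notation of Step 4, Lemma 1, convexity of $\ell_N$ and (8) give
$$G_t\ge F_t\ge\nu[\ell_N(h_{t-1}/m)]\ge\frac1{2N}\Big(\frac{\nu[h_{t-1}^2]}{\nu[h_{t-1}]^2}-1\Big)-\frac C{N^2}.$$
The map $(y,y')\mapsto y/y'^2$ has bounded first and second derivatives on $[b^{-2},b^2]\times[b^{-1},b]$. By Taylor's theorem and (14), the ratio above has expectation within $Cu_{t-1}$ of $\mu[h_{t-1}^2]$. Summing over $t$,
$$\mathcal G_N\ge\frac\Xi{2N}-\frac{CS}N-\frac{CT}{N^2}\ge\frac\Xi{2N}-\frac{C'T}{N^2}.\qquad∎$$

### Proof of Proposition 4.

The hypotheses bound $p(x_t\mid z_{1:t-1},x_{1:t-1})$ above and away from zero. By iteration, the same is true of every $h_{s,t}$, with constants depending on $T$.

Hence $W_t$ is at most a constant times the ratio of the prior density to the proposal density. This ratio has a uniformly bounded $r$th moment under $q_t$ whenever $r>1$ and $1-1/r<c^{-2}$. Also $|\log W_t|\le C(1+|z_t|^2)$. So (R1), (R3) and (5) hold with a large constant envelope, and (R2) holds with $\rho_j=2$. ∎

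### Proof of Proposition 5.

Put $L=c/(1-\gamma)$ and $U(z)=e^{|z|}$. Two prior trajectories driven by the same noise approach each other at rate $\gamma$. It follows that $\log h_{s,t}$ and $\log(g_sh_{s,t})$ are $L$-Lipschitz in $z_s$.

Given $x_{1:t}$, the latent states form a Markov chain. Its transition $Q_s(z,dy)$, for $s\le t$, is the prior transition reweighted by $g_sh_{s,t}$. With $\xi=y-\Phi_s(z)$, its density satisfies
$$C^{-1}e^{-|\xi|^2/2-L|\xi|}\le Q_s(z,y)\le Ce^{-|\xi|^2/2+L|\xi|}.\tag{18}$$
Since $|y|\le\gamma|z|+c+|\xi|$, for every $r>0$ we have
$$Q_s[U^r]+q_s[U^r]\le C_rU^{\gamma r}\le\tfrac12U^r+C_r'.\tag{19}$$
Iterating from $z_0=0$ bounds $\mathbb E_p[U(z_s)^r\mid x_{1:t}]$ uniformly in $s\le t$. Combined with $\mu_s[h_{s,t}]=1$ and the Lipschitz bound, this gives $C^{-1}U^{-L}\le h_{s,t}\le CU^L$.

Take $V_t=V(z_t)$, where $V=C_0U^{2L}$ and $C_0$ is large.

*Moments and (R1).* We have $W_t=h_{t-1}q_t^{\rm sm}/q_t$, and $q_t^{\rm sm}$ satisfies (18). Gaussian integration shows that $q_t[|\log(q_t^{\rm sm}/q_t)|]$ is bounded, which gives (R1). It also shows that $q_t[W_t^r]\le CU^{rL}$ whenever $r>1$ and $\varsigma>1-1/r$. This gives (5) and the claim about third moments.

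*Growth.* By (3) and (19), $q_t[(1+a_t)V^r]\le C_rU^{L+2L\gamma r}$. So (R3) holds with $\lambda=(1+\gamma)/2$ and $r_0=1/(1-\gamma)$.

*Forgetting.* We use the following form of Harris' theorem [19, Theorem 1.3]. Suppose a Markov kernel satisfies $QV\le\frac12V+A$, and dominates $\alpha>0$ times a fixed probability measure on $\{V\le R\}$ for some $R>4A$. Then there are $\beta>0$ and $\bar\alpha<1$, depending only on $A,R,\alpha$, such that $Q$ contracts the distance $\int(1+\beta V)\,d|\nu-\nu'|$ between probability measures by the factor $\bar\alpha$.

By (18) and (19), all the kernels $Q_s$ satisfy these hypotheses with the same constants. The functions $k$ in (R2) depend only on $z_t$, and $P_{s,t}=Q_{s+1}\cdots Q_t$. Hence, for $|k|\le V$,
$$|P_{s,t}k(z)-P_{s,t}k(z')|\le C\bar\alpha^{\,t-s}\big(V(z)+V(z')\big).$$
Integrating $z'$ against $p(z_s\mid x_{1:t})$ gives (4) with $\rho_j=C\bar\alpha^{\,j}$. ∎
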